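# The price of noise in reinforcement learning with expansive Lipschitz dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** Bernstein and Shimkin (2010) showed that a deterministic system on [0,1]ⁿ with Lipschitz rewards, β-Lipschitz dynamics and discount factor γ > 1/β can be learned online with about ε^(−nκ) mistakes, where κ = ln β / ln(1/γ). They asked for an algorithm that handles stochastic and deterministic systems under one continuity assumption. We determine how far their bound extends when that assumption is Lipschitz continuity in the Wasserstein distance. For stochastic systems, the optimal exponent of 1/ε is max{nκ, n+2}. Noise is therefore free once nκ ≥ n+2, although averaging with fixed kernel weights needs the exponent nκ+2. An algorithm that must be correct on all stochastic systems has optimal exponent max{nκ, n+1} on deterministic ones. One algorithm attains both exponents along a single trajectory, and we give the rate at every intermediate noise level. The bounds match up to logarithmic factors for fixed dimension, discount factor, Lipschitz constants and number of actions (at least three).

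**Keywords** Reinforcement learning · Mistake bounds · Lower bounds · Multilevel estimation

## 1 Introduction

Learning in a continuous Markov Decision Process (MDP) involves two kinds of uncertainty. The agent must generalize between nearby states, which calls for a fine resolution. It must also average out random transitions, which calls for many samples at each location. The usual analysis multiplies these two costs.

Bernstein and Shimkin (2010) isolated the first cost by studying deterministic systems. In their *expansive case*, γβ > 1, the optimal value function is Hölder continuous with exponent 1/κ and need not be Lipschitz. Their ARL algorithm refines its kernels to diameter about ε^κ and makes about ε^(−nκ) mistakes. They suggested treating noise by adding confidence intervals, and listed as future work an algorithm for both cases under a unified assumption.

Related results fall into two groups. The first gives upper bounds in metric spaces. It includes Kakade et al. (2003), Pazis and Parr (2013) and Sinclair et al. (2021) for stochastic systems, and Yang et al. (2019) for deterministic ones. The approach of the stochastic results, applied to a Hölder value function, takes ε^(−nκ) neighborhoods and at least ε^(−2) samples in each.

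The second group gives lower bounds. Maran et al. (2024) used repeated expansion to show that Lipschitz MDPs can be exponentially hard in the horizon, and our construction borrows this device. Belomestny (2026) determined the simulator cost for non-expansive transitions up to constants in the exponent. The exponent n+2 is familiar from nonparametric regression, and from Shah and Xie (2018) for Lipschitz transition densities.

In this paper we show that the two costs add. Our lower bounds locate two thresholds:

- The ARL exponent extends to all stochastic systems exactly when nκ ≥ n+2.
- It can be kept on deterministic systems, by an agent that is not told they are deterministic, exactly when nκ ≥ n+1.

The matching algorithm splits the value function into levels. Large levels are smooth and use many samples from wide cells. Rough levels are small and use few samples from narrow cells. This allocation comes from multilevel Monte Carlo (Heinrich 2001; Giles 2008), and related decompositions appear in distribution regression (Tang and Yang 2025). The difficulty online is that the levels collect data at different rates while the value function changes. We let each level use a different past value function, and clip the differences so that optimism is preserved. The use of fresh samples follows Strehl et al. (2006), and our accounting of outdated values is in the spirit of Jin et al. (2018).

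Sections 2 and 3 give the model and preliminaries. Section 4 describes the algorithm and Sect. 5 states the results. Sections 6 and 7 contain the proofs, and Sect. 8 concludes.

## 2 Model and performance metric

The state space is 𝕏 = [0,1]ⁿ with the sup norm |·|, and the action set 𝔸 is finite. At time t the agent observes x_t, chooses a_t, receives r_t = r(x_t,a_t) ∈ [0,1], and moves to x_{t+1} ∼ P(·|x_t,a_t). There are no resets. We write Pg(x,a) for the expectation of g under P(·|x,a).

**Assumption 1** There are known constants α > 0 and β > 1/γ such that, for all x, y and a,

$$|r(x,a)-r(y,a)|\le\alpha|x-y|,\qquad W_1\big(P(\cdot|x,a),P(\cdot|y,a)\big)\le\beta|x-y|.$$

Here W₁ is the Wasserstein distance. Thus Pg(·,a) is βL-Lipschitz whenever g is L-Lipschitz.

**Definition 1** (Noise Level) For σ ∈ [0,1], 𝓜(σ) is the class of MDPs that satisfy Assumption 1 and in which each P(·|x,a) has support of diameter at most σ.

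The class 𝓜(0) is the expansive case of Bernstein and Shimkin, and 𝓜(1) places no restriction on the noise.

Let V and Q be the optimal discounted value and action-value functions. Let 𝓕_t be the history up to and including (x_t,a_t), and let J_t = E[Σ_{j≥0} γ^j r_{t+j} | 𝓕_t]. The policy and action mistake counts are

$$\mathrm{PMC}(\epsilon)=\sum_{t\ge0}\mathbb I\{J_t<V(x_t)-\epsilon\},\qquad \mathrm{AMC}(\epsilon)=\sum_{t\ge0}\mathbb I\{Q(x_t,a_t)<V(x_t)-\epsilon\}.$$

Since J_t ≤ Q(x_t,a_t), we have AMC ≤ PMC. We prove upper bounds for PMC and lower bounds for AMC, so each holds for both.

Throughout,

$$H=\frac1{1-\gamma},\qquad \kappa=\frac{\ln\beta}{\ln(1/\gamma)}>1,\qquad\theta=\frac1\kappa .$$

Positive constants c and C, and those implicit in ≲ and ≍, depend only on n, |𝔸|, α, β and γ. We write z₊ = max{z,0}.

## 3 Preliminaries

### 3.1 Continuity of the optimal value function

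The following is the stochastic form of Lemma 1 of Bernstein and Shimkin (2010); see also Maran et al. (2023).

**Lemma 1** *There is a constant c₀ ≥ max{H,α} such that |V(x) − V(y)| ≤ c₀|x−y|^θ.*

*Proof* By induction, the optimal j-step value function has Lipschitz constant at most α Σ_{i<j}(γβ)^i ≤ α(γβ)^j/(γβ−1). It lies between V − Hγ^j and V. For x ≠ y take j = ⌊log_β(1/|x−y|)⌋. Then β^j|x−y| ≤ 1 and γ^j ≤ |x−y|^θ/γ, which gives the claim. □

Let 𝒢 be the class of functions g: 𝕏 → [0,H] that satisfy this Hölder bound.

### 3.2 Lipschitz envelopes

For k ≥ 0 put

$$\eta_k=2^{-k},\qquad e_k=c_0\eta_k,\qquad L_k=c_0\eta_k^{1-\kappa},\qquad S_kg(x)=\max_{y\in\mathbb X}\{g(y)-L_k|x-y|\}.$$

**Lemma 2** *For g ∈ 𝒢, the function S_k g is L_k-Lipschitz, nondecreasing in g and nonincreasing in k. Moreover, g ≤ S_k g ≤ g + e_k.*

*Proof* Only the last inequality is not immediate. It follows from d^θ ≤ η_k + η_k^{1−κ}d, which is checked separately for d ≤ η_k^κ and d > η_k^κ. □

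## 4 The multilevel algorithm

The inputs are ε, δ ∈ (0,1/2] and an upper bound σ̄ ∈ [0,1] on the noise level. Taking σ̄ = 1 assumes nothing about the noise.

Let K be the least nonnegative integer with 80H(K+1)e_K ≤ ε. Then K ≲ ln(1/ε) and ε/ln(1/ε) ≲ η_K ≤ ε. Let ι = C ln(1/(εδ)), with C sufficiently large.

### 4.1 Cells

Let k̄ be the largest k ≤ K with η_k^κ ≥ σ̄. Each *accuracy* i ∈ {0,…,K} uses the *levels* k = k_i,…,i, where k_i = min{i,k̄}.

For each such pair (i,k), partition 𝕏 into at most (2/h_{i,k})ⁿ cubes of side at most

$$h_{i,k}=\eta_i\eta_k^{\kappa-1}/\beta .$$

An *(i,k)-cell* is one of these cubes together with an action. It is visited at time t if it contains (x_t,a_t). By Assumption 1,

$$g\text{ is }2L_k\text{-Lipschitz}\ \Longrightarrow\ Pg\text{ varies by at most }2e_i\text{ on each }(i,k)\text{-cell}.\tag{1}$$

### 4.2 Tests

The algorithm creates *versions* g₀ ≥ g₁ ≥ ⋯ of an upper value function, all in 𝒢, starting from g₀ ≡ H at time 0. When g_v is created, a *test* starts for every (i,k)-cell and every v′ ≤ v. Its test function is

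$$Z=\begin{cases}S_kg_v,&k=k_i,\\ \max\{S_kg_v-S_{k-1}g_{v'},\,-3e_{k-1}\},&k>k_i.\end{cases}\tag{2}$$

The test records the values z₀, z₁, … of Z(x_{s+1}) at the successive visits s to its cell, from its starting time onward. It is *complete* at the first m such that

$$m\ge \frac{12\iota e_k}{e_i}\qquad\text{and}\qquad\sum_{j=1}^m(z_j-z_0)^2\le \frac{m^2e_i^2}{\iota}.\tag{3}$$

Its output is then Ẑ = m⁻¹ Σ_{j=1}^m z_j + 4e_i. One transition may serve many tests.

**Definition 2** (Chain) A chain at (x,a) consists of an accuracy i and version indices v_{k_i} ≤ ⋯ ≤ v_i. At level k it uses the test of the (i,k)-cell containing (x,a), with v = v_k and v′ = v_{k−1} (and v′ = v at level k_i). The chain is complete if all these tests are complete. Its value is the sum of their outputs.

### 4.3 Upper value function and policy

Let U_t denote the current version at time t, with U_{−1} ≡ H. An empty minimum is +∞.

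**Algorithm 1** At time t, use only the transitions (x_s,a_s,r_s,x_{s+1}) with s ≤ t−2.

1. Let R_t(x,a) be the minimum of r_s + α|x−x_s| over these transitions with a_s = a. Let B_t(x,a) be the least value of a complete chain at (x,a). Set
$$\widetilde Q_t(x,a)=\min\{H,\ R_t(x,a)+\gamma B_t(x,a)\}.$$
2. Compute
$$G_t(x)=\inf_y\Big\{\max_a\widetilde Q_t(y,a)_++c_0|x-y|^\theta\Big\}.$$
3. If U_{t−1} − G_t exceeds 3e_K somewhere, create the version U_t = G_t. Otherwise keep U_t = U_{t−1}.
4. Choose a_t to maximize Q̃_t(x_t,·).

The functions G_t belong to 𝒢 and are nonincreasing in t, so the same holds for U_t. The delay in the use of data makes U_{t+1} measurable with respect to 𝓕_t.

## 5 Main results

For 0 ≤ σ ≤ σ̄ ≤ 1, define

$$N(\epsilon)=\epsilon^{-n\kappa}\left[\max\Big\{1,\frac{\bar\sigma^{\theta}}\epsilon\Big\}^{(n+1-n\kappa)_+}+\max\Big\{1,\frac{\sigma^{\theta}}\epsilon\Big\}^{(n+2-n\kappa)_+}\right].\tag{4}$$

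The first term depends on the noise that the agent must allow for, and the second on the noise that is present.

**Theorem 1** (Lower Bound) *Let |𝔸| ≥ 3, 0 ≤ σ ≤ σ̄ ≤ 1 and ε ≤ c. Consider any algorithm, possibly randomized, for which AMC(ε) is finite with probability at least 9/10 on every MDP in 𝓜(σ̄), from every initial state. Then for some MDP in 𝓜(σ) and some initial state,*

$$\Pr\{\mathrm{AMC}(\epsilon)\ge cN(\epsilon)\}\ge1/3 .$$

*This holds even if the reward function is known.*

**Theorem 2** (Upper Bound) *Run Algorithm 1 with inputs ε, δ, σ̄ on an MDP in 𝓜(σ), where σ ≤ σ̄ is unknown. From any initial state, with probability at least 1−δ,*

$$\mathrm{PMC}(\epsilon)\le C\,N(\epsilon)\ln^C\frac1{\epsilon\delta}.$$

**Corollary 1** *Under Assumption 1 and with |𝔸| ≥ 3, the optimal exponents of 1/ε are as follows. Algorithm 1 with σ̄ = 1 attains the last two simultaneously.*

| Algorithm must be correct on | Mistakes are counted on | Exponent |
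|---|---|---|
| deterministic systems | deterministic systems | nκ |
| all systems | deterministic systems | max{nκ, n+1} |
| all systems | all systems | max{nκ, n+2} |

### Discussion

The first row is the ARL exponent. The other two show where it survives the extension to noise. For example, the pendulum experiment of Bernstein and Shimkin has n = 2, γ = 0.99 and β ≥ 1.05, so κ > 4.8. For the class with these parameters, all three exponents coincide.

The multilevel estimator cannot be replaced by a fixed kernel average, even when V is known.

**Proposition 1** *Let |𝔸| ≥ 2 and ε ≤ c. Fix an action a, states x₁,…,x_m and weights w_i(x) ≥ 0 with Σ_i w_i(x) = 1. Draw x′_i ∼ P(·|x_i,a) independently. Suppose that Σ_i w_i(x)V(x′_i) estimates PV(x,a) with mean squared error at most ε², for every x and every MDP in 𝓜(1). Then m ≥ cε^(−nκ−2).*

## 6 Analysis of the algorithm

We first show that all tests are accurate, which gives optimism. We then bound the Bellman error in terms of the versions used, and sum these errors along the trajectory.

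### 6.1 Accuracy and length of the tests

Put

$$D_{i,k}=\min\{6e_k,\ 4L_k\sigma+2e_i\},\qquad m_{i,k}=2+\Big\lceil\iota\max\big\{12e_k/e_i,\ D_{i,k}^2/e_i^2\big\}\Big\rceil .$$

**Lemma 3** *Almost surely, each test of an (i,k)-cell is complete after at most m_{i,k} − 1 visits. There is an event 𝓔 of probability at least 1−δ/2 on which every complete test satisfies*

$$PZ(x,a)\le\widehat Z\le PZ(x,a)+8e_i\quad\text{throughout its cell}.\tag{5}$$

*Proof* Each test function is 2L_k-Lipschitz. The supports of two transition laws from one cell are at distance at most βh_{i,k}. Any two successors are therefore within 2σ + βh_{i,k}, which gives |z_j − z₀| ≤ 4L_kσ + 2e_i.

If k > k_i, then Z takes values in [−6e_k,0] by Lemma 2. If k = k_i, then σ ≤ η_k^κ, so 4L_kσ + 2e_i ≤ 6e_k. In both cases |z_j − z₀| ≤ D_{i,k}, and (3) gives the first claim.

Fix a test and an integer m ≥ 12ιe_k/e_i. Let μ_j be the conditional mean of z_j given the history at the corresponding visit. The test function is determined before its samples are drawn, so μ_j is a value of PZ on the cell. Put

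$$X_j=\pm\frac{z_j-z_0}{6e_k}\in[-1,1],\qquad\lambda=\frac{6\iota e_k}{me_i}\le\frac12,$$

with X_j = 0 for visits that never occur. Since exp(u−u²) ≤ 1+u for |u| ≤ 1/2, the process

$$\exp\sum_j\big(\lambda X_j-\lambda^2X_j^2-\lambda\,\mathbb E[X_j\mid\text{past}]\big)$$

is a supermartingale. Hence, except with probability 2e^{−ι}, if the visits occur then

$$\Big|\frac1m\sum_{j=1}^m(z_j-\mu_j)\Big|\le e_i+\frac{\iota}{m^2e_i}\sum_{j=1}^m(z_j-z_0)^2 .$$

Under (3) the right side is at most 2e_i. Together with (1), this gives (5).

It remains to count the tests. A new version lowers U by more than 3e_K at some point. By the Hölder bound, it lowers U by at least e_K on a set of volume at least η_K^{nκ}. There are thus at most 1 + η_K^{−nκ−1} versions. The number of possible tests is polynomial in 1/ε, and m_{i,k} ≲ ι/η_K². A union bound over tests and values of m completes the proof. □

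**Lemma 4** *On 𝓔, we have Q̃_t ≥ Q and U_t ≥ V for all t.*

*Proof* Suppose that all existing versions dominate V. Without clipping, the test functions of a chain sum to S_i g_{v_i} ≥ V, and clipping only increases them. By (5), B_t ≥ PV. Since R_t ≥ r, it follows that Q̃_t ≥ Q. Lemma 1 then gives G_t ≥ V, which completes the induction. □

### 6.2 The Bellman error

Define the 𝓕_t-measurable variable

$$\Delta_t=U_t(x_t)-r_t-\gamma PU_{t+1}(x_t,a_t)\le H,$$

and the functions

$$\Phi_{k,s}=(S_kU_s-S_kV-e_k)_+ .$$

These functions are 2L_k-Lipschitz and nonincreasing in s. On 𝓔, Lemmas 2 and 4 give

$$0\le\Phi_{k,s}\le U_s-V,\qquad (U_s-U_{s'}-2e_k)_+\le\Phi_{k,s}-\Phi_{k,s'}\quad(s\le s').\tag{6}$$

To check the last inequality, write Φ_{k,s} = A₊ and Φ_{k,s′} = A′₊, where A and A′ are the expressions in parentheses. Then A ≥ A′ ≥ −e_k. Hence A₊ − A′₊ ≥ (A − A′ − e_k)₊, and A − A′ ≥ U_s − U_{s′} − e_k.

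For an (i,k)-cell 𝒞, let w_𝒞(s) be the value of PΦ_{k,s} at a fixed point of 𝒞. It is nonnegative and nonincreasing in s.

**Definition 3** (Ready Accuracy) Let M = ⌈8H(K+1)²/γ⌉. Accuracy i is *ready* at time t if, for each of its levels k, the (i,k)-cell containing (x_t,a_t) has had more than (M+1)m_{i,k} visits, including the one at time t.

**Lemma 5** *Suppose that i is ready at time t. Let 𝒞_k be the current (i,k)-cell, and let τ_k be the time of the m_{i,k}-th most recent visit to it before t. On 𝓔,*

$$\Delta_t\le20(K+1)e_i+\sum_{k=k_i}^i\big[w_{\mathcal C_k}(\tau_k)-w_{\mathcal C_k}(t+1)\big].\tag{7}$$

*Proof* Put τ′_k = min{τ_k,…,τ_i}, which is nondecreasing in k. Consider the chain that uses the version U_{τ′_k} at level k, and denote its test functions by Z_k. Its level-k test started no later than τ_k, and had at least m_{i,k} − 1 visits by time t−2. The chain is therefore complete. By (2),

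$$\sum_kZ_k=S_iU_{\tau_i}+\sum_{k=k_i}^{i-1}\big(S_kU_{\tau'_k}-S_{k+1}U_{\tau'_{k+1}}-3e_k\big)_+ .$$

Set Y_k = (U_{τ_k} − U_{t+1} − 2e_k)₊. The first term above is at most U_{t+1} + 3e_i + Y_i. The k-th summand vanishes if τ′_k = τ′_{k+1}. Otherwise τ′_k = τ_k, and the summand is at most Y_k by Lemma 2. Thus

$$\sum_kZ_k\le U_{t+1}+3e_i+\sum_kY_k .$$

By (6) and (1),

$$PY_k(x_t,a_t)\le w_{\mathcal C_k}(\tau_k)-w_{\mathcal C_k}(t+1)+4e_i .$$

By (5), the value of the chain exceeds Σ_k PZ_k(x_t,a_t) by at most 8(K+1)e_i. An earlier visit to 𝒞_i gives R_t(x_t,a_t) ≤ r_t + 2αh_{i,i} ≤ r_t + 2e_i. Finally, steps 2–4 of the algorithm give U_t(x_t) ≤ Q̃_t(x_t,a_t) + 3e_K. The additive errors total at most 8e_i + 12(K+1)e_i, which proves (7). □

### 6.3 The number of samples at one accuracy

Let N_i be the sum of m_{i,k} over all levels k of accuracy i and all (i,k)-cells.

**Lemma 6** *N_i ≲ ι(K+1)N(η_i).*

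*Proof* Put u = η_k/η_i and s = σ^θ/η_i. By the choice of k̄, we have 1 ≤ u ≤ max{1, 2σ̄^θ/η_i}. Level k contributes at most a constant times

$$\iota\,\eta_i^{-n\kappa}\Big[u^{n+1-n\kappa}+u^{n-n\kappa}\min\{u,\ s^\kappa u^{1-\kappa}\}^2\Big].$$

Up to a constant, the first term in brackets is bounded by the first term in the brackets of (4), evaluated at η_i. For u ≤ max{1,s}, the second term is at most max{1,s}^{(n+2−nκ)₊}. For larger u it is decreasing, so the same bound holds. Summing over the levels proves the lemma. □

### 6.4 Proof of Theorem 2

Put ε′ = 20(K+1)e_K, so that 2Hε′ ≤ ε/2. Choose a positive integer T₀ ≲ ln(1/ε) with γ^{T₀}H ≤ ε′. Define

$$\xi_t=(\Delta_t-\epsilon')_+\in[0,H],\qquad\Xi_t=\sum_{j=0}^{T_0}\gamma^j\,\mathbb E[\xi_{t+j}\mid\mathcal F_t].$$

Telescoping gives U_t(x_t) − J_t = Σ_{j≥0} γ^j E[Δ_{t+j} | 𝓕_t]. Applying this at times t and t+1, and using J_{t+1} ≤ V(x_{t+1}), we obtain

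$$U_t(x_t)-J_t\le2H\epsilon'+\Xi_t,\qquad P(U_{t+1}-V)(x_t,a_t)\le2H\epsilon'+\Xi_t/\gamma .\tag{8}$$

These inequalities hold almost surely, whether or not 𝓔 occurs. On 𝓔, the first one and Lemma 4 imply

$$\mathrm{PMC}(\epsilon)\le\frac2\epsilon\sum_t\Xi_t .\tag{9}$$

*Step 1: conditional and realized errors.* For a random variable X ∈ [0,1] we have E e^{−X} ≤ e^{−EX/2}. For an adapted sequence in [0,1], Ville's inequality therefore shows that, with probability at least 1 − e^{−ι}, every partial sum of conditional means is at most twice the realized sum plus 2ι.

Apply this to ξ_{t+j}/H, for each lag 1 ≤ j ≤ T₀ and each residue class of t modulo j. With probability at least 1 − T₀²e^{−ι} ≥ 1 − δ/2, for every T,

$$\sum_{t<T}\Xi_t\le2H\sum_{t<T}\xi_t+4H^2T_0\iota .\tag{10}$$

From now on we assume both (10) and 𝓔.

*Step 2: coarse accuracies.* At each time, apply Lemma 5 with the largest ready accuracy. A given accuracy i fails to be ready at most (M+1)N_i times.

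If the largest ready accuracy is K, the first term of (7) equals ε′ and contributes nothing to ξ_t. If it is i < K, that term equals 40(K+1)e_{i+1}, and i+1 is not ready. If no accuracy is ready, then ξ_t ≤ H ≤ e₀. Together these contribute at most

$$40(K+1)(M+1)\sum_iN_ie_i\tag{11}$$

to Σ_t ξ_t.

*Step 3: outdated versions.* Fix an (i,k)-cell 𝒞, write m = m_{i,k}, and let s₁ < s₂ < ⋯ be its visit times. Its contributions to (7) have the form w_𝒞(s_{j−m}) − w_𝒞(s_j+1), with j > (M+1)m.

The intervals [s_{j−m}, s_j+1) start at or after s_{Mm}+1, and no point lies in more than m+1 of them. If 𝒞 contributes before time T, its total is therefore at most

$$(m+1)\,w_{\mathcal C}(s_{Mm}+1)\le\frac2M\sum_{j\le Mm}w_{\mathcal C}(s_j+1)\le\frac2{M\gamma}\sum_{j\le Mm}\Xi_{s_j}+4m(H\epsilon'+e_i).$$

The first inequality uses the monotonicity of w_𝒞. The second uses (1), (6) and (8).

All the times s_j in the last sum precede T, and each time is a visit to at most (K+1)² cells. By the choice of M, the total over all cells is at most

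$$\frac1{4H}\sum_{t<T}\Xi_t+4\sum_iN_i(H\epsilon'+e_i).\tag{12}$$

*Step 4: conclusion.* Substitute (11) and (12) into (10), and move ½ Σ_{t<T} Ξ_t to the left. Since ε′ ≤ 20(K+1)e_i for every i, letting T → ∞ gives

$$\sum_t\Xi_t\lesssim(K+1)^3\sum_iN_i\eta_i+T_0\iota .$$

The function ηN(η) is decreasing in η and is at least 1 on (0,1], because nκ > 1. By Lemma 6, the right side is at most Cι(K+1)⁵η_K N(η_K). Finally, η_K ≤ ε and

$$N(\eta_K)\le(\epsilon/\eta_K)^{\max\{n\kappa,\,n+2\}}N(\epsilon),\qquad \epsilon/\eta_K\lesssim\ln(1/\epsilon).$$

The theorem follows from (9). □

## 7 Analysis of the lower bounds

One construction gives all the terms of (4). The agent repeatedly collects a reward, is sent close to the origin, and expands back to the rewarding region. Expansion magnifies a small hidden difference in the landing point.

### 7.1 The construction

Let **u** be the first coordinate vector, and put z = β⁻² and d = z(β−1)/6. Then d ≤ 1/24. The parameters are a sufficiently large integer ℓ ≥ ℓ₀ and a number p ∈ (0,1].

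Take a grid of spacing h = pβ^{−ℓ} in [z,z+d]ⁿ, with J ≥ (d/h)ⁿ points. Order its points cyclically as y₁,…,y_J so that consecutive points are within 2h. Such an order is obtained from a path through the grid by going out along its odd positions and returning along its even ones.

For b ∈ {0,1}, let y_{j,b} = y_j + 2db**u**. We call these points *sites*, and j their *index*. The initial state is y_{1,0}.

There are three actions, and any additional actions copy the first.

- *Expand* moves x to min{βx,1}, coordinatewise, and gives reward 0.
- The two *harvest* actions are a ∈ {+,−}. At y_{j,b}, action a gives reward ρ(1+νb) − ψ𝕀{a = −}. It moves to β^{−ℓ}y_{j+1,B}, where B is Bernoulli with mean q_{j,a}. At any other reachable state it gives reward 0 and moves to β^{−ℓ}y_{1,0}.

Here ν = (1−γ)/2, ρ is a small constant, and ψ ∈ [0,ρ]. All the q_{j,a} lie in one interval of length p.

Every reachable state has the form min{β^i y_{j,b},1} with i ≥ −ℓ. We call it *early* if i < 0 and *late* if i > 0. The sites lie in [z, z(1+β)/2]ⁿ, so their distance from early and late states is at least a positive constant.

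**Lemma 7** *The construction extends to an MDP in 𝓜(β^{−ℓ}). If all q_{j,a} ∈ {0,1}, it also extends to an MDP in 𝓜(0).*

*Proof* Expansion is β-Lipschitz. Write the successor under a harvest as F(x) + 2dβ^{−ℓ}B**u**, where B has mean q_a(x). Both F and q_a agree at sites with the same index. For j ≠ j′,

$$|y_{j,b}-y_{j',b'}|\ge|y_j-y_{j'}|\ge h,\qquad|y_{j+1}-y_{j'+1}|\le5|y_j-y_{j'}| .$$

Away from the sites, F and q_a are constant. Thus, for ℓ₀ large, F is ½-Lipschitz and q_a is β^ℓ-Lipschitz on the reachable states.

For each action, the reward is constant on the sites with b = 0, on those with b = 1, and on the remaining states. These three sets are a constant distance apart, so for small ρ the reward is α-Lipschitz and lies in [0,1].

Extend F coordinatewise, and also q_a and r, by McShane's theorem, truncating each function to the interval spanned by its values. This preserves the Lipschitz constants. The harvest kernel is then W₁-Lipschitz with constant ½ + 2d ≤ β, and its support has diameter at most β^{−ℓ}. For the deterministic extension, replace B by q_a(x). □

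Put Γ = ρνγ^{ℓ+1}. A *deviation* is a harvest at an early state, or an expansion at a site or a late state.

**Lemma 8** *Every deviation has V − Q ≥ Γ/2. Moreover,*

$$Q(y_{j,b},+)-Q(y_{j,b},-)=\psi+\Gamma(q_{j,+}-q_{j,-}).\tag{13}$$

*If Γ > 2ε and AMC(ε) is finite, then every index is harvested infinitely often.*

*Proof* After any harvest, the next nonzero reward is at least ℓ+1 steps away. For ℓ₀ large, the discounted rewards that follow a harvest thus total at most

$$\frac{\gamma^{\ell+1}\rho(1+\nu)}{1-\gamma^{\ell+1}}\le(1-\nu/2)\rho\gamma^\ell .$$

This bounds the Q-value of a deviation at an early state or a site, whereas V ≥ ργ^ℓ at those states. On late states V is a constant that is at least ργ^{ℓ+1}, and expanding loses a fraction 1−γ of it. This proves the first claim.

It follows that V(β^{−ℓ}y_{j,b}) = γ^ℓV(y_{j,b}) and V(y_{j,1}) − V(y_{j,0}) = ρν, which gives (13). Finally, if AMC(ε) is finite there is a last deviation. After it, the harvests run through the indices cyclically. □

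### 7.2 Proof of Theorem 1

We prove three bounds. By (4), it suffices to prove the second when σ^θ ≥ Cε and the third when σ̄^θ ≥ Cε. The first bound covers the remaining cases, as well as those in which the corresponding exponent in (4) is zero. We use the identity β^{−ℓ} = γ^{ℓκ} throughout.

*The baseline.* Let ℓ be the largest integer with Γ > 2ε, so that ℓ ≥ ℓ₀ for small ε. For ω ∈ {+,−}^J, take

$$p=1,\qquad\psi=0,\qquad q_{j,a}=\mathbb I\{a=\omega_j\}.$$

These MDPs belong to 𝓜(0), and J ≳ ε^(−nκ).

*Noise that is present.* Let ℓ ≥ ℓ₀ be the least integer with β^{−ℓ} ≤ σ, so that Γ ≍ σ^θ. Take

$$p=2\epsilon/\Gamma\le1/4,\qquad\psi=0,\qquad q_{j,a}=\tfrac12+p\,\mathbb I\{a=\omega_j\}.$$

These MDPs belong to 𝓜(σ), and J ≳ (εσ^{1−θ})^{−n}.

We analyze these two families together. By (13), harvesting index j with the action opposite to ω_j is a mistake. Draw ω uniformly and put m = 1 + ⌊1/(300p²)⌋. For l ≤ m, let E_{j,l} be the event that the l-th harvest of index j occurs and uses ω_j.

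Compare two vectors ω that differ only at j. Until the action of the l-th harvest of j has been chosen, the two experiments differ only in the laws of at most l−1 Bernoulli outcomes. In the first family m = 1, so the experiments are identical. In the second, the chain rule bounds their Kullback–Leibler divergence by 6(l−1)p² ≤ 1/50. By Pinsker's inequality, their total variation distance is at most 1/10. Hence Pr(E_{j,l}) ≤ 11/20.

Let Y be the number of pairs (j,l) for which E_{j,l} fails. If one of these harvests never occurs, then AMC(ε) = ∞ by Lemma 8. In every case, therefore, AMC(ε) ≥ Y. Since Y ≤ Jm and EY ≥ 9Jm/20, we get Pr{Y ≥ Jm/12} ≥ 2/5. The same inequality holds for some fixed ω.

In the first family Jm ≳ ε^(−nκ). In the second,

$$Jm\gtrsim(\epsilon\sigma^{1-\theta})^{-n}\,\frac{\sigma^{2\theta}}{\epsilon^2}=\epsilon^{-n\kappa}\Big(\frac{\sigma^\theta}\epsilon\Big)^{n+2-n\kappa}.$$

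*Noise that is only possible.* Let ℓ ≥ ℓ₀ be the least integer with β^{−ℓ} ≤ σ̄. Take p = 4ε/Γ ≤ 1/4 and ψ = 2ε.

Let M₀ be the deterministic MDP with all q_{j,a} = 0. Let M_j ∈ 𝓜(σ̄) differ from it by q_{j,−} = p. By (13), action − is a mistake at every site of M₀. In M_j, action + is a mistake at index j.

Put m = ⌊1/(2p)⌋, and let A_j be the event that action − is used at index j at most m times in the entire run. In M_j, Lemma 8 shows that A_j forces AMC(ε) = ∞. Thus Pr_j(A_j) ≤ 1/10 by the hypothesis on the algorithm.

Run the algorithm in M₀ and M_j with the same internal randomness, drawing the Bernoulli outcomes of M_j in advance. The first m outcomes are all zero with probability (1−p)^m ≥ 1/2, independently of the run in M₀. If this happens and A_j occurs in M₀, the two runs coincide forever. Hence Pr₀(A_j) ≤ 2Pr_j(A_j) ≤ 1/5.

By Markov's inequality, with probability at least 3/5 fewer than half of the events A_j occur in M₀. In that case

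$$\mathrm{AMC}(\epsilon)\ge\frac{Jm}2\gtrsim(\epsilon\bar\sigma^{1-\theta})^{-n}\,\frac{\bar\sigma^\theta}\epsilon=\epsilon^{-n\kappa}\Big(\frac{\bar\sigma^\theta}\epsilon\Big)^{n+1-n\kappa}.$$

In each of the three cases, the MDP on which mistakes are counted belongs to 𝓜(σ). Within each family the reward function is fixed. Taking the largest of the three bounds proves the theorem. □

### 7.3 Proof of Proposition 1

Let action a give reward 0. Let every other action expand and give reward 1 − ρ + ρx^{(1)}, where x^{(1)} is the first coordinate and ρ = min{α,(1−γ)/2}. Always expanding is optimal, so

$$V(x)-V(0)=\rho\sum_{t\ge0}\gamma^t\min\{\beta^tx^{(1)},1\}\ge\rho\gamma\,(x^{(1)})^\theta .$$

Fix x. First let action a send each state y to |y−x|**u**. The error bound gives ργ Σ_i w_i(x)|x_i−x|^θ ≤ ε. At least half the weight therefore lies within distance (2ε/(ργ))^κ of x.

Next let a send every state to 0 or **u** with equal probability. The variance of the estimate then gives Σ_i w_i(x)² ≲ ε².

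By the Cauchy–Schwarz inequality, every ball of the above radius contains at least cε^(−2) sample states. The cube contains at least cε^(−nκ) disjoint balls of that radius. □

## 8 Conclusion

For expansive Wasserstein-Lipschitz dynamics, we determined how the optimal mistake bound depends on the accuracy, the actual noise level and the noise level allowed for, up to logarithmic factors. When nκ ≥ n+2, deterministic systems are already the hardest, and the ARL exponent holds for the whole stochastic class. When nκ < n+1, no algorithm that is correct on that class can keep the ARL exponent even on deterministic systems.

Several questions remain.

- We did not optimize the logarithmic factors or the dependence on γ, β and n.
- Algorithm 1 maintains many tests and is designed for the analysis. We make no claim about its practical efficiency.
- Our lower bounds use three actions. We do not know whether two suffice for every β > 1/γ.

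## References

Belomestny, D. (2026). The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

Bernstein, A., & Shimkin, N. (2010). Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. *Machine Learning*, 81, 359–397.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56, 607–617.

Heinrich, S. (2001). Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*.

Jin, C., Allen-Zhu, Z., Bubeck, S., & Jordan, M. I. (2018). Is Q-learning provably efficient? In *NeurIPS*.

Kakade, S., Kearns, M., & Langford, J. (2003). Exploration in metric state spaces. In *ICML*.

Maran, D., Metelli, A. M., & Restelli, M. (2023). Tight performance guarantees of imitator policies with continuous actions. In *AAAI*.

Maran, D., Metelli, A. M., Papini, M., & Restelli, M. (2024). Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. arXiv:2405.06363.

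Pazis, J., & Parr, R. (2013). PAC optimal exploration in continuous space Markov decision processes. In *AAAI*.

Shah, D., & Xie, Q. (2018). Q-learning with nearest neighbors. In *NeurIPS*.

Sinclair, S. R., Banerjee, S., & Yu, C. L. (2021). Adaptive discretization in online reinforcement learning. arXiv:2110.15843.

Strehl, A. L., Li, L., Wiewiora, E., Langford, J., & Littman, M. L. (2006). PAC model-free reinforcement learning. In *ICML*.

Tang, R., & Yang, Y. (2025). Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.

Yang, L. F., Ni, C., & Wang, M. (2019). Learning to control in metric space with optimal regret. arXiv:1905.01576.
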